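# A coupling proof of the limit theorem for p-value based threshold estimation in dose-response settings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mallik, Sen, Banerjee and Michailidis found the rate of convergence and the limit distribution of a p-value based estimator of the dose at which a regression function leaves its baseline. Their limit is the smallest minimizer of a generalized compound Poisson process. We give a short, self-contained proof of both results. The data and the limit process are built on one probability space, so that the rescaled doses near the threshold are exactly the Poisson points. A single inequality, obtained from the strong law of large numbers, then gives the rate and reduces the limit theorem to a comparison of finitely many numbers. No empirical process theory, tightness criterion or argmin continuous mapping theorem is used. The proof needs weaker assumptions than the original and yields convergence in total variation.

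**Keywords:** *Baseline value, change point, coupling, Poisson process, random walk, total variation.*

## 1 Introduction

Suppose that a response $Y$ is related to a dose $X\in[0,1]$ by

$$Y=\mu(X)+\epsilon, \tag{1}$$

where $\epsilon$ is a centered error and, for a baseline $\tau$ and a threshold $d_0\in(0,1)$,

$$\mu(x)=\tau \ \text{ for } x\le d_0,\qquad \mu(x)>\tau\ \text{ for } x>d_0. \tag{2}$$

In pharmacology, $d_0$ is the minimum effective dose. When $m$ responses are recorded at each of $n$ doses, Mallik et al. (2011) estimate $d_0$ by testing $\mu(x)=\tau$ at every dose and fitting a stump to the p-values. They proved that the resulting estimator $\hat d_{m,n}$ is consistent.

Its finer asymptotics are due to Mallik, Sen, Banerjee and Michailidis (2013), henceforth MSBM. Suppose that $\mu-\tau$ grows like $(x-d_0)^k$ to the right of $d_0$ and that $m$ is proportional to $n^{2k}$. Their main result, Theorem 3, shows that $n(\hat d_{m,n}-d_0)$ converges in distribution to the smallest minimizer of a jump process. Their Theorem 1 gives the rate when $m$ is any power of $n$.

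The proof in MSBM, the only one we know of, has three stages. The rate is derived from consistency through an extended rate theorem for M-estimators, a specially designed distance and entropy bounds. The local criterion and its jump process are then shown to converge in Skorokhod space, by characteristic functions and a moment criterion for tightness. Finally, the continuous mapping theorem of Lan et al. (2009) for smallest minimizers is applied; see Seijo and Sen (2011) for a general version.

We replace these stages by a coupling and one inequality. Read along the ordered doses, the criterion is a walk on the integers. Under the coupling, each step of this walk converges in probability, and the whole walk stays above a V-shaped barrier. The barrier gives the rate directly, without a preliminary consistency proof. It also confines the minimizer to finitely many indices, where convergence of the steps identifies it.

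Several ingredients are known. Treating a change-point estimator as the extremum of a two-sided random walk goes back to Hinkley (1970). Mukherjee et al. (2021) use such walks to study tail probabilities under a random design, and Lu et al. (2017) handle estimated parameters by comparison with walks of slightly different drift. Our construction of the doses is the i.i.d. case of the soft local time method of Popov and Teixeira (2015, Sections 1.3 and 4). The errors are handled by the classical quantile transform and Pólya's argument for monotone functions. The closing comparison of finitely many heights also occurs inside the proof of Theorem 3.1 of Seijo and Sen (2011). What we add is the combination of these devices with the barrier of Lemma 2.

Section 2 introduces the estimator and the assumptions. Section 3 states the results and relates them to those of MSBM. All proofs are in the Appendix.

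## 2 Problem formulation

The observations are the doses $X_i$ and the responses

$$Y_{ir}=\mu(X_i)+\epsilon_{ir},\qquad 1\le i\le n,\quad 1\le r\le m.$$

The $X_i$ are i.i.d. with density $f$ on $[0,1]$. The $\epsilon_{ir}$ are i.i.d. and independent of the doses. Limits are taken as $n\to\infty$, with $m/n^\beta\to m_0$ for some $\beta>0$ and $m_0>0$.

Let $\bar Y_i$ be the mean response at $X_i$, and let $\hat\sigma^2=\sum_{i,r}(Y_{ir}-\bar Y_i)^2/(nm-n)$. If this sum vanishes, put $\hat\sigma=1$. With $\Phi$ the standard normal distribution function and $\gamma\in(1/2,1)$ fixed, define

$$\mathbb M_{m,n}(d)=\frac1n\sum_{i=1}^n\left\{\Phi\left(\frac{\sqrt m(\bar Y_i-\tau)}{\hat\sigma}\right)-\gamma\right\}1(X_i\le d),\qquad \hat d_{m,n}=\operatorname*{sargmin}_{d\in[0,1]}\mathbb M_{m,n}(d), \tag{3}$$

where sargmin is the smallest minimizer. The choice $\gamma=3/4$ gives the least squares fit to the p-values of a stump with levels $1/2$ and $0$. Except in Proposition 1(b), $\tau$ is known. By a shift of the responses we take $\tau=0$.

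### 2.1 Basic Assumptions

1. The function $\mu$ is measurable and satisfies (2). For some $k>0$ and $\xi_0>0$, $\mu(d_0+u)/u^k\to\xi_0$ as $u\downarrow0$.
2. The errors have mean zero and variance $\sigma_0^2\in(0,\infty)$.
3. The density $f$ is continuous at $d_0$, and $\lambda:=f(d_0)>0$.

**Remark 1.** *These conditions are implied by those of MSBM. Their cusp condition gives Assumption 1 by Taylor's theorem, with $k$ an integer and $\xi_0=\mu^{(k)}(d_0+)/k!$. They also require a density for the errors, and continuity and positivity of $f$ on all of $[0,1]$. Like them, we assume neither that $\mu$ is monotone nor that it stays away from the baseline far from $d_0$.*

## 3 Main Results

Assumptions 1–3 are in force throughout. We write "w.h.p." for "with probability tending to one".

### 3.1 Rate of convergence

**Theorem 1.** *Let $\alpha=\min\{1,\beta/(2k)\}$. Then $n^\alpha(\hat d_{m,n}-d_0)=O_P(1)$.*

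This is Theorem 1 of MSBM, and it is proved in Section A.1. For $\beta=2k$, the error is of order $N^{-1/(2k+1)}$ in the total budget $N=mn$.

### 3.2 Asymptotic Distribution

For $t\in\mathbb R$, define the local criterion and its counting process by

$$\hat V_n(t)=n\{\mathbb M_{m,n}(d_0+t/n)-\mathbb M_{m,n}(d_0)\},\qquad J_n(t)=\sum_{i=1}^n\big|1(X_i\le d_0+t/n)-1(X_i\le d_0)\big|.$$

Let $\cdots<T_{-1}<T_0<0<T_1<T_2<\cdots$ be the points of a Poisson process of rate $\lambda$ on $\mathbb R$. Let $Z_j$, $j\in\mathbb Z$, be i.i.d. $N(0,1)$ variables independent of these points. Put $\theta=\sqrt{m_0}\,\xi_0/\sigma_0$, and define a walk on $\mathbb Z$ by

$$R(0)=0,\qquad R(j)-R(j-1)=\begin{cases}\Phi(\theta T_j^k+Z_j)-\gamma,& j\ge1,\\ \Phi(Z_j)-\gamma,& j\le0.\end{cases} \tag{4}$$

The limit processes are

$$V(t)=R(j),\qquad J(t)=|j|,\qquad\text{for } T_j\le t<T_{j+1}. \tag{5}$$

This $V$ is the process in equation (12) of MSBM. Their arrival times $S_j$ are our $T_j$, and their uniform variables $U_j$ are our $\Phi(Z_{1-j})$, for $j\ge1$.

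**Theorem 2.** *Let $\beta=2k$.*

*(a) Almost surely, the heights $R(j)$ are distinct and $R$ has a unique minimizer $K$. Hence the set of minimizers of $V$ is $[T_K,T_{K+1})$.*

*Moreover, $(V,J)$ and the data for each $n$ can be realized on one probability space so that the following hold.*

*(b) For every $C>0$, $J_n=J$ on $[-C,C]$ w.h.p., and $\sup_{|t|\le C}|\hat V_n(t)-V(t)|\xrightarrow{P}0$.*

*(c) W.h.p., the set of minimizers of $\hat V_n$ is exactly $[T_K,T_{K+1})$.*

*In particular,*

$$n(\hat d_{m,n}-d_0)\longrightarrow\operatorname*{sargmin}_{t\in\mathbb R}V(t)$$

*in total variation, and therefore in distribution.*

The proof is in Section A.2.

**Remark 2.** *Besides the limit law, Theorem 3 of MSBM makes three assertions, and all are contained in Theorem 2. Weak convergence of $(\hat V_n,J_n)$ to $(V,J)$ in $D[-C,C]\times D[-C,C]$ follows from (b), since the uniform distance dominates the Skorokhod distance. That the flat stretches of $V$ have different heights is part of (a). Stochastic boundedness of the smallest and largest minimizers, that is, of the endpoints of the minimizing sets, follows from (a) and (c).*

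**Remark 3.** *The rate calculation in MSBM uses $\sqrt{mn}(\hat\sigma-\sigma_0)=O_P(1)$. We use only the consistency of $\hat\sigma$, so no moment of the errors beyond the second enters.*

### 3.3 Limit distributions for variants of the procedure

The same proof covers Propositions 1 and 7 of MSBM. The necessary changes are listed in Section A.3.

**Proposition 1.** *(a) If $\beta>2k$, Theorem 2 holds with the steps for $j\ge1$ in (4) replaced by $1-\gamma$.*

*(b) Theorems 1 and 2 and part (a) remain true if $\tau$ in (3) is replaced by any estimator $\hat\tau$ with $\sqrt m(\hat\tau-\tau)\xrightarrow{P}0$.*

## A Appendix

Apart from the laws of large numbers and the central limit theorem, we use two textbook properties of Poisson processes (Kingman, 1993, Sections 2.3 and 5.2).

- *Mapping.* The image of a Poisson process under a one-to-one measurable map is Poisson, with the image mean measure.
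- *Marking.* A Poisson process on $[0,1]\times(0,\infty)$ with mean measure $f(x)\,dx\,ds$ has the law of $\{(X_i,s_i)\}_{i\ge1}$. Here $s_1<s_2<\cdots$ is a unit rate Poisson process, and the $X_i$ are i.i.d. with density $f$ and independent of it.

We begin with the coupling. Let $\Pi$ be a unit rate Poisson process on $\mathbb R\times(0,\infty)$, and let $Z_j$, $j\in\mathbb Z$, be i.i.d. $N(0,1)$ and independent of $\Pi$. Take the $T_j$ to be the first coordinates of the points $(t,y)\in\Pi$ with $y\le\lambda$. None of these objects depends on $n$.

**The doses.** Fix $n$, and set $f=0$ outside $[0,1]$. Send each $(t,y)\in\Pi$ with $f(d_0+t/n)>0$ to

$$(x,s)=\left(d_0+\frac tn,\ \frac{ny}{f(d_0+t/n)}\right).$$

The image is a Poisson process with mean measure $f(x)\,dx\,ds$. List its points as $(X_i,s_i)$ with $s_1<s_2<\cdots$, and take $X_1,\dots,X_n$ as the doses. They are i.i.d. with density $f$. Also $s_n/n\xrightarrow{P}1$, since $s_n$ is a sum of $n$ independent standard exponentials. By construction, the numbers $n(X_i-d_0)$, $i\le n$, are the first coordinates of the points of $\Pi$ on or below the curve

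$$y=\lambda_n(t):=\frac{s_n}{n}\,f(d_0+t/n).$$

Relabel the doses in increasing order as $x_j$, with $j=1,2,\dots$ to the right of $d_0$ and $j=0,-1,\dots$ to the left. Their dependence on $n$ is suppressed.

**The errors.** Let $G_n$ be the distribution function of the standardized sum $(\epsilon_{11}+\dots+\epsilon_{1m})/(\sigma_0\sqrt m)$, and put

$$g_n(z)=\inf\{w:G_n(w)\ge\Phi(z)\}.$$

Then $g_n$ is nondecreasing and $g_n(Z_j)$ has law $G_n$. For any $z$ and $\delta>0$, the central limit theorem gives $G_n(z-\delta)<\Phi(z)<G_n(z+\delta)$ for large $n$. Hence $g_n(z)\to z$ for every $z$.

Independently for each $j$, draw the $m$ errors at $x_j$ from their conditional law given that their standardized sum equals $g_n(Z_j)$. Given $\Pi$, distinct doses use distinct $Z_j$, so the $n$ error vectors are independent and have the prescribed law. The data therefore have the distribution of Section 2. In particular,

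$$\frac{1}{nm}\sum_{i,r}(Y_{ir}-\bar Y_i)^2=\frac1{nm}\sum_{i,r}\epsilon_{ir}^2-\frac1n\sum_i\bar\epsilon_i^{\,2}\xrightarrow{P}\sigma_0^2,$$

because the subtracted term is nonnegative with mean $\sigma_0^2/m$. So $\hat\sigma\xrightarrow{P}\sigma_0$.

**The walk.** Write

$$a_n(x)=\frac{\sqrt m\,\mu(x)}{\sigma_0},\qquad h_n(a,z)=\Phi\left(\frac{\sigma_0\{a+g_n(z)\}}{\hat\sigma}\right). \tag{6}$$

The random function $h_n$ takes values in $[0,1]$ and is nondecreasing in each argument. The dose $x_j$ enters the sum in (3) with weight $h_n(a_n(x_j),Z_j)-\gamma$. Define

$$R_n(0)=0,\qquad R_n(j)-R_n(j-1)=h_n(a_n(x_j),Z_j)-\gamma\quad\text{for every dose } x_j. \tag{7}$$

The domain $I_n$ of $R_n$ consists of the labels of the doses and the integer just below them, to which we assign the location $x_j=0$. Then

$$\hat V_n(t)=R_n(j),\qquad J_n(t)=|j|,\qquad\text{for } x_j\le d_0+t/n<x_{j+1}, \tag{8}$$

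with the first and last stretches extended to infinity. Thus $\hat d_{m,n}=x_{K_n}$, where $K_n$ is the smallest minimizer of $R_n$.

**Lemma 1.** *(a) For each fixed $j\in\mathbb Z$, w.h.p. there is a dose with label $j$, and $x_j=d_0+T_j/n$.*

*(b) For each fixed $a$, $\sup_z|h_n(a,z)-\Phi(a+z)|\xrightarrow{P}0$.*

*Proof.* (a) Fix $C>0$. By Assumption 3, $\sup_{|t|\le C}|\lambda_n(t)-\lambda|\xrightarrow{P}0$. Almost surely $\Pi$ is locally finite and has no point of height $\lambda$, so

$$\inf\{|y-\lambda|:(t,y)\in\Pi,\ |t|\le C\}>0.$$

Hence, w.h.p., the conditions $y\le\lambda_n(t)$ and $y\le\lambda$ select the same points of $\Pi$ with $|t|\le C$. When they do and $|T_j|\le C$, we have $x_j=d_0+T_j/n$, because both sequences are labeled outward from the origin. Now let $C\to\infty$.

(b) For each fixed $z$, the convergence follows from $g_n(z)\to z$ and $\hat\sigma\xrightarrow{P}\sigma_0$. Given an integer $q\ge2$, the difference is therefore at most $1/q$, w.h.p., at the $q-1$ points where $\Phi(a+z)\in\{1/q,\dots,(q-1)/q\}$. Both functions are nondecreasing with values in $[0,1]$, so the difference is then at most $2/q$ everywhere. □

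### A.1 Proof of Theorem 1

The next lemma provides the barrier on which both theorems rest.

**Lemma 2.** *There are a constant $c>0$ and random variables $H_n=O_P(n^{1-\alpha})$ such that, w.h.p.,*

$$R_n(j)\ge c|j|-H_n\qquad\text{for all } j\in I_n.$$

We first deduce Theorem 1. Since $R_n(0)=0$, the lemma shows that, w.h.p.,

$$\text{every minimizer } j \text{ of } R_n \text{ satisfies } |j|\le H_n/c. \tag{9}$$

So $K_n=O_P(n^{1-\alpha})$, and it remains to convert labels into distances.

Fix $L>0$. The number of doses in each of $(d_0-Ln^{-\alpha},d_0]$ and $(d_0,d_0+Ln^{-\alpha}]$ is binomial with mean $(1+o(1))\lambda Ln^{1-\alpha}$. By Chebyshev's inequality, each exceeds $\lambda Ln^{1-\alpha}/2$ except with probability at most $4/(\lambda L)+o(1)$. If both numbers exceed $|K_n|$, then $x_{K_n}$ lies in one of the two intervals. Hence

$$\limsup_nP\big(n^\alpha|\hat d_{m,n}-d_0|>L\big)\le\frac8{\lambda L}+\limsup_nP\big(|K_n|>\lambda Ln^{1-\alpha}/2\big),$$

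and the right side tends to zero as $L\to\infty$. □

*Proof of Lemma 2.* Choose $c>0$ with $3c<\min(\gamma-1/2,\,1-\gamma)$, and then $A>0$ with $E\Phi(A+Z_1)>\gamma+3c$. Note that $E\Phi(Z_1)=1/2<\gamma-3c$. By the strong law of large numbers, there is a finite random variable $M\ge0$, not depending on $n$, such that for all $j\ge0$,

$$\sum_{i=1-j}^{0}\{\gamma-\Phi(Z_i)\}\ge3cj-M,\qquad\sum_{i=1}^{j}\{\Phi(A+Z_i)-\gamma\}\ge3cj-M. \tag{10}$$

By Lemma 1(b), w.h.p. $|h_n(a,z)-\Phi(a+z)|\le c$ for all $z$ and for $a\in\{0,A\}$. We work on this event.

To the left of $d_0$ we have $a_n=0$. So (7) and (10) give

$$R_n(-j)\ge2cj-M\qquad(j\ge0,\ -j\in I_n). \tag{11}$$

Call a dose $x>d_0$ *weak* if $a_n(x)<A$. For $i\ge1$,

$$h_n(a_n(x_i),Z_i)\ge\Phi(A+Z_i)-c-1(x_i\text{ is weak}).$$

Indeed, the right side is negative for a weak dose, and for any other dose $h_n(a_n(x_i),Z_i)\ge h_n(A,Z_i)$. Let $w_n(j)$ be the number of weak doses among $x_1,\dots,x_j$. Summing and using (10) gives

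$$R_n(j)\ge2cj-M-w_n(j)\qquad(j\ge0,\ j\in I_n). \tag{12}$$

To bound $w_n(j)$, choose $\zeta\in(0,1-d_0)$ with $\mu(d_0+u)\ge\xi_0u^k/2$ for $0<u\le\zeta$. Let $D_n$ be the number of doses in $(d_0,d_0+\zeta]$, and $B_n$ the number of weak ones among them. Let $B_n'$ be the number of weak doses beyond $d_0+\zeta$.

The doses counted by $B_n$ lie within $\{2A\sigma_0/(\xi_0\sqrt m)\}^{1/k}$ of $d_0$. As $f$ is bounded near $d_0$,

$$EB_n=O(nm^{-1/(2k)})=O(n^{1-\alpha}).$$

Next, by (2) and Assumption 3,

$$\frac{EB_n'}{n}\le P\left(0<\mu(X_1)<\frac{A\sigma_0}{\sqrt m}\right)\to0,\qquad\frac{D_n}n\xrightarrow{P}P(d_0<X_1\le d_0+\zeta)>0.$$

So $B_n'\le cD_n$ w.h.p. A dose counted by $B_n'$ can occur among $x_1,\dots,x_j$ only if $j>D_n$. Therefore, w.h.p., for all $j\ge0$ in $I_n$,

$$w_n(j)\le B_n+B_n'\,1(j>D_n)\le B_n+cj.$$

Together with (11) and (12), this proves the lemma with $H_n=M+B_n$. □

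### A.2 Proof of Theorem 2

Let $i\ne j$. Given the Poisson points, $R(j)-R(i)$ is a nonempty sum of independent variables with continuous laws, so it is almost surely nonzero. Since $\theta T_j^k\ge A$ for all but finitely many $j\ge1$, (10) shows that $R(j)\to\infty$ as $|j|\to\infty$. This proves (a).

Now fix $j$. If $j\le0$, then $a_n(d_0+T_j/n)=0$. If $j\ge1$, then $a_n(d_0+T_j/n)\to\theta T_j^k$, by Assumption 1 and $\sqrt m/n^k\to\sqrt{m_0}$. Also $x_j=d_0+T_j/n$ w.h.p., $g_n(Z_j)\to Z_j$ and $\hat\sigma\xrightarrow{P}\sigma_0$. So each step in (7) converges in probability to the corresponding step in (4). For every fixed integer $l\ge1$ we conclude that

$$x_j=d_0+T_j/n\ \text{ for all } |j|\le l+1\ \text{ w.h.p.},\qquad\max_{|j|\le l}|R_n(j)-R(j)|\xrightarrow{P}0. \tag{13}$$

Suppose that the first event in (13) occurs, and that $T_{-l}<-C$ and $T_l>C$. Comparing (5) with (8) shows that on $[-C,C]$ we have $J_n=J$, and that $|\hat V_n-V|$ is at most the maximum in (13). Letting $n\to\infty$ and then $l\to\infty$ proves (b).

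By (a) and (13), w.h.p. the numbers $R_n(j)$, $|j|\le l$, are in the same strict order as the numbers $R(j)$, $|j|\le l$. Suppose that this event, the first event in (13) and the event in (9) all occur. If also $|K|\le l$ and $H_n\le cl$, then $K$ is the only minimizer of $R_n$. By (8), the set of minimizers of $\hat V_n$ is then $[T_K,T_{K+1})$. Hence

$$\limsup_nP\big(\text{the set of minimizers of }\hat V_n\text{ is not }[T_K,T_{K+1})\big)\le P(|K|>l)+\limsup_nP(H_n>cl).$$

Here $\alpha=1$, so $H_n=O_P(1)$ and the right side tends to zero as $l\to\infty$. This proves (c).

Finally, (c) gives $P\{n(\hat d_{m,n}-d_0)\ne T_K\}\to0$. This probability bounds the total variation distance between the laws of $n(\hat d_{m,n}-d_0)$ and $T_K=\operatorname{sargmin}V$. □

### A.3 Proof of Proposition 1

(a) When $\beta>2k$, we have $a_n(d_0+T_j/n)\to\infty$ for $j\ge1$, so the $j$th step in (7) converges in probability to $1-\gamma$. The limiting heights $R(j)=(1-\gamma)j$, $j\ge0$, are distinct and tend to infinity. If $i<0$ and $i<j$, then $R(j)-R(i)$ contains the summand $\Phi(Z_{i+1})-\gamma$. This summand has a continuous law and is independent of the others, so $R(j)\ne R(i)$ almost surely. Since $\alpha=1$ again, the rest of Section A.2 applies unchanged.

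(b) Replace $h_n$ in (6) by

$$h_n(a,z)=\Phi\left(\frac{\sigma_0\{a+g_n(z)\}-\sqrt m(\hat\tau-\tau)}{\hat\sigma}\right).$$

This function still takes values in $[0,1]$ and is nondecreasing in each argument. The new term is $o_P(1)$, so Lemma 1(b) and (13) hold with the same proofs. No other property of $h_n$ was used. In particular, $h_n$ was never required to be independent of the doses or of the $Z_j$. □
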